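# On Explicit Stochastic Differential-Algebraic Equations with Singular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit Stochastic Differential-Algebraic Equation (SDAE) couples an Itô equation for a state $x$ to a constraint $g(x,u)=-\int\Gamma\,dW$ on an algebraic variable $u$. For locally Lipschitz data with as many constraints as algebraic variables, Suthar and Raha obtained a unique local solution when $u-g(x,u)$ has Lipschitz constant below $1/\sqrt2$. This article extends their result to constraints whose Jacobian $D_ug$ may be singular. A unique maximal strong solution exists if, locally, $|g(x,u)-g(x,v)|\ge c|u-v|^2$, the map $g$ is tame (for instance semialgebraic), and the noise acts in the directions that $D_ug$ misses. The earlier hypothesis implies all three conditions. The exponent 2 cannot be increased, and neither of the other conditions can be omitted. For scalar semialgebraic constraints depending only on $u$, the quadratic bound is necessary and sufficient for local solvability under all locally Lipschitz coefficients with nonvanishing constraint noise.

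**Keywords:** stochastic differential-algebraic equations, singular constraints, pathwise uniqueness, regularization by noise, o-minimal structures.

## 1 Introduction

Models of circuits and flow networks combine differential equations with algebraic relations. With random inputs they become SDAEs. The algebraic relations need not be regular. For example, the pressure loss in a pipe is proportional to $u|u|$, where $u$ is the flow, and its derivative vanishes whenever the flow reverses. At such a point the system is not of index 1, and without noise it may have several solutions.

Existence and uniqueness for SDAEs of index 1 was established by Winkler [2] and by Cong and The [3]. Suthar and Raha [1] allowed noise in the constraint. Their sufficient condition [1, Proposition 4.1] asks that $u-g(x,u)$ have Lipschitz constant less than $1/\sqrt2$. Later work treats coefficients of superlinear growth [4] and moving algebraic subspaces [5], but assumes that the algebraic Jacobian has a bounded inverse. Necessary conditions for linear systems are studied in [6]. We know of no general result that carries a nonlinear SDAE through points where this Jacobian drops rank.

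Eliminating $u$ does not reduce the question to known results on Stochastic Differential Equations (SDEs). It gives a multidimensional, possibly degenerate SDE whose diffusion matrix contains terms such as $\operatorname{sgn}(z)|z|^{1/2}$. The Yamada–Watanabe theorem for Hölder exponent $1/2$ is one-dimensional [7], and its extension in [8] needs a diagonal structure. The multidimensional results of [9, 10] need at least a square integrable gradient, which this term does not have. Examples without strong solutions go back to Barlow [11]; see also [12] for additive noise.

For locally Lipschitz data with as many constraints as algebraic variables, this article proves the following.

- **A sufficient condition that allows singular constraints** (Proposition 4.1). There is a unique maximal solution if, locally, $|g(x,u)-g(x,v)|\ge c|u-v|^2$, $g$ is tame, and $[\,D_ug\ \ \ D_xg\,\sigma+\Gamma\,]$ is uniformly of full row rank. This contains [1, Proposition 4.1].
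- **Optimality of the exponent 2** (Proposition 4.2 and Example 2). In particular, an SDAE with affine coefficients, nondegenerate noise and $g=u^3$ can have no local strong solution.
- **A necessary and sufficient condition** for a scalar semialgebraic constraint $g=\gamma(u)$ to be solvable under all coefficients with nonvanishing constraint noise (Corollary 4.2).

Section 2 fixes the notation, and Section 3 introduces the three hypotheses. Sufficiency is proved in Section 4.1 and necessity in Section 4.2. Examples follow in Section 5, and Section 6 discusses the scope of the results.

## 2 Preliminaries

Let $O=U\times V\subset\mathbb R^n\times\mathbb R^m$ be open, and put $N=n+m$ and $k=(x,u)$. Let $W$ be a $d$-dimensional Wiener process with augmented filtration $\{\mathcal F_t\}$. As in [1], an ***explicit SDAE*** is a system

$$
dx=f(x,u)\,dt+\sigma(x,u)\,dW_t,\qquad g(x_t,u_t)=-\int_0^t\Gamma(x_s,u_s)\,dW_s. \tag{1}
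$$

The maps $f,\sigma,\Gamma,g$ are locally Lipschitz on $O$, and the initial value $k_0\in O$ satisfies $g(k_0)=0$. Except in Corollary 4.1, $g$ takes values in $\mathbb R^m$. Matrices carry the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line.

A ***local solution*** is a continuous adapted $O$-valued process that starts at $k_0$ and satisfies (1) on $[0,\tau]$, for a stopping time $0<\tau<\infty$. Thus solutions of (1) are strong, as in [1].

A ***maximal solution*** is a process on $[0,\tau_\infty)$ that is a local solution up to each of a sequence of stopping times increasing to $\tau_\infty$, and whose path lies in no compact subset of $O$ when $\tau_\infty<\infty$. It is ***unique*** if every local solution is a restriction of it.

Following [1], we regard $z=\int\Gamma\,dW$ as an additional state. With $\Theta(x,u)=(x,-g(x,u))$, equation (1) prescribes the stochastic differential of $\Theta(k_t)$. Invariance of domain gives the following lemma.

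**Lemma 2.1.** *Suppose $\Theta$ is injective on an open set $O_*\subset O$. Then it is a homeomorphism of $O_*$ onto an open set, with inverse $y=(x,z)\mapsto(x,\psi(y))$. While $k_t$ stays in $O_*$, equation (1) is equivalent to the SDE*

$$
dy=b(y)\,dt+\Sigma(y)\,dW_t \tag{2}
$$

*for $y_t=\Theta(k_t)$, where $b=\binom f0\circ\Theta^{-1}$ and $\Sigma=\binom\sigma\Gamma\circ\Theta^{-1}$.*

The word ***definable*** refers to a fixed o-minimal structure on the real field. The reader may take it to mean semialgebraic. A family $(X_\lambda)$ is definable if $\{(\lambda,y):y\in X_\lambda\}$ is definable. We use three groups of known facts.

**(D1)** [13] Closures, connected components and derivatives of definable objects are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable map on an open set is $C^1$ on a dense open definable subset, whose complement is null. For nonempty definable $Y$, the closure of $\overline Y\setminus Y$ has smaller dimension than $Y$.

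**(D2)** [13] A closed definable set has a finite partition into definable $C^1$ submanifolds, called strata, satisfying Whitney's condition (a). That is, if points of one stratum converge to a point $a$ of a stratum $S$, then every limit of their tangent spaces contains $T_aS$.

**(D3)** ([14, Proposition 1.4]; see also [15, Theorem 2.14].) There is $M=M(N)\ge1$ such that every definable family of subsets of $\mathbb R^N$ is a finite union of definable families of $M$-quasiconvex $C^1$ submanifolds. Here $M$-quasiconvex means that any two points $a,a'$ are joined within the set by an arc of length at most $M|a-a'|$.

## 3 Order of the algebraic equation

The index 1 condition records only whether $D_ug$ is invertible. We need to measure how fast $g$ degenerates when it is not.

**Definition 3.1.** The map $g$ has ***order at most $\beta$*** at $k_*\in O$ if there is $c>0$ such that

$$|g(x,u)-g(x,v)|\ge c|u-v|^\beta$$

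for all $(x,u),(x,v)$ near $k_*$.

We also need to exclude fractal sets of singularities.

**Definition 3.2.** The map $g$ is ***tame*** at $k_*$ if $g(x,u)=G(x,\chi(x,u))$ near $k_*$, where $G$ is definable and $\chi$ is a Lipschitz map into $\mathbb R^m$ of order at most 1.

No definability is asked of $f$, $\sigma$ or $\Gamma$. Finally, when $u$ is held fixed, the noise enters the algebraic equation through the matrix

$$\Lambda=D_xg\,\sigma+\Gamma.$$

It is defined almost everywhere, by Rademacher's theorem.

**Definition 3.3.** The SDAE satisfies the ***rank condition*** at $k_*$ if there is $c>0$ such that, at almost every point near $k_*$,

$$|\zeta D_ug|+|\zeta\Lambda|\ge c|\zeta|\qquad\text{for all row vectors }\zeta\in\mathbb R^m.$$

For $g\in C^1$, this says that $[\,D_ug\ \ \Lambda\,]$ has rank $m$ at $k_*$.

**Lemma 3.1.** *If $g$ has order at most 1 at $k_*$, then it has order at most 2, it is tame, and the rank condition holds for all $\sigma,\Gamma$. This is the case if $u-g(x,u)$ has Lipschitz constant $M_0<1$ near $k_*$.*

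*Proof.* The first claim is clear. For tameness take $\chi=g$ and $G(x,w)=w$. Wherever the square matrix $D_ug$ exists, its least singular value is at least $c$, which gives the rank condition. The last claim follows from $|g(x,u)-g(x,v)|\ge(1-M_0)|u-v|$. ∎

## 4 Existence and uniqueness of the solution

### 4.1 Sufficient condition

Suppose that $g$ has order at most 2, so that $\psi$ is $\frac12$-Hölder. We will show that the set where the slope of $\psi$ exceeds $\lambda$ lies in a bounded number of layers of thickness $O(\lambda^{-2})$, each crossed by the noise. The solution spends little enough time in these layers for uniqueness to hold.

The first two lemmas concern a general SDE (2) on $\mathbb R^N$, with $b$ and $\Sigma$ bounded and $\frac12$-Hölder. Its solutions may have any initial law and may live on any filtered probability space satisfying the usual conditions.

**Definition 4.1.** A function $Z:\mathbb R^N\to\mathbb R$ is ***$K$-transversal*** if it is $K$-Lipschitz and there is a unit vector $e\in\mathbb R^d$ such that

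$$Z(y+s\Sigma(y')e)\ge Z(y)+s\qquad(y,y'\in\mathbb R^N,\ s\ge0).$$

Near smooth hypersurfaces, occupation estimates follow from local times [17]. Here Itô's formula is not available for $Z$. We instead iterate, over dyadic times, the freezing of coefficients used by Fournier and Printems [16].

**Lemma 4.1.** *If $Z$ is $K$-transversal, every solution of (2) satisfies*

$$\mathbb P(|Z(y_t)|\le\epsilon)\le C\epsilon/\sqrt t\qquad(\epsilon>0,\ 0<t\le1),$$

*where $C$ depends only on $K$, $b$ and $\Sigma$.*

*Proof.* For $v$ of the form $\Sigma(y')e$, let $\ell(y,v)$ be the unique number with $Z(y-\ell(y,v)v)=0$. Then $\ell(y+sv,v)=\ell(y,v)+s$ and $|\ell(y,v)|\le|Z(y)|$. Writing $\ell'=\ell(y',v')$, we obtain

$$
|\ell(y,v)-\ell'|\le|Z(y-\ell'v)-Z(y'-\ell'v')|\le K|y-y'|+K|v-v'|\,|\ell'|. \tag{3}
$$

Split $W=we+W^\perp$, where $w=e\cdot W$. Put $r_j=2^{-j}t$, $t_j=t-r_j$, $\Sigma_j=\Sigma(y_{t_j})$ and

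$$
\xi_j=\ell\big(y_{t_j}+\Sigma_j(W^\perp_t-W^\perp_{t_j}),\ \Sigma_je\big),\qquad \tilde\xi_j=\xi_j+w_{t_{j+1}}-w_{t_j}.
$$

Thus $\tilde\xi_j$ is the value of $\ell(\cdot,\Sigma_je)$ at

$$y_{t_j}+\Sigma_j(W_{t_{j+1}}-W_{t_j})+\Sigma_j(W^\perp_t-W^\perp_{t_{j+1}}).$$

The point that defines $\xi_{j+1}$ differs from this one by

$$
R_j=\int_{t_j}^{t_{j+1}}b(y_s)\,ds+\int_{t_j}^{t_{j+1}}(\Sigma(y_s)-\Sigma_j)\,dW_s+(\Sigma_{j+1}-\Sigma_j)(W^\perp_t-W^\perp_{t_{j+1}}).
$$

The Burkholder–Davis–Gundy inequality and the Hölder bound give

$$\|\Sigma_{j+1}-\Sigma_j\|_{L^8}\le Cr_j^{1/4},\qquad\|R_j\|_{L^8}\le Cr_j^{3/4}.$$

Let $\delta_j=r_j^{1/8}$. By Markov's inequality, outside an event of probability $Cr_j$ we have $K|\Sigma_{j+1}-\Sigma_j|\le\delta_j$ and $K|R_j|\le\delta_j\sqrt{r_j}$. In that case (3) gives $|\tilde\xi_j|\le(1+\delta_j)|\xi_{j+1}|+\delta_j\sqrt{r_j}$. By Young's inequality,

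$$
\xi_{j+1}^2\ge(1+\delta_j)^{-3}\tilde\xi_j^2-\delta_jr_j. \tag{4}
$$

Let $\varphi_s$ be the centred Gaussian density of variance $s$, and set $a_j=\sup_{s\ge r_j}\mathbb E\varphi_s(\xi_j)$. For $s\ge r_{j+1}$ and $s'=(1+\delta_j)^3s$, inequality (4) implies

$$\varphi_s(\xi_{j+1})\le \exp(3\delta_j)\,\varphi_{s'}(\tilde\xi_j).$$

The increment $\tilde\xi_j-\xi_j$ is Gaussian, has variance $r_{j+1}$, and is independent of $\xi_j$. Hence $\mathbb E\varphi_{s'}(\tilde\xi_j)=\mathbb E\varphi_{s'+r_{j+1}}(\xi_j)\le a_j$. On the exceptional event we use $\varphi_s\le r_{j+1}^{-1/2}$. Therefore

$$a_{j+1}\le\exp(3\delta_j)\,a_j+C\sqrt{r_j}.$$

Since $a_0\le t^{-1/2}$ and $\sum_j\delta_j\le C$, it follows that $a_j\le Ct^{-1/2}$ for all $j$.

Finally $\limsup_j|\xi_j|\le|Z(y_t)|$, so Fatou's lemma gives $\mathbb E\varphi_{\epsilon^2}(Z(y_t))\le Ct^{-1/2}$. As $\varphi_{\epsilon^2}\ge c/\epsilon$ on $[-\epsilon,\epsilon]$, the lemma follows. ∎

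To compare two solutions, put

$$Q(y,y')=|b(y)-b(y')|+|\Sigma(y)-\Sigma(y')|,\qquad \mathfrak m(y)=\sup_{y'\ne y}\frac{Q(y,y')}{|y-y'|}.$$

We use the logarithmic functional of Crippa and De Lellis [18], which is applied to SDEs in [9]. At the exponent $1/2$, both sides of the resulting estimate diverge at the same rate. Restarting at the time of separation overcomes this.

**Lemma 4.2.** *Suppose there is $K\ge1$ such that, for each $\lambda\ge K$, the set $\{\mathfrak m>\lambda\}$ is covered by at most $K$ sets $\{|Z|\le K\lambda^{-2}\}$ with $Z$ $K$-transversal. The functions $Z$ may depend on $\lambda$. Then pathwise uniqueness holds for (2).*

*Proof.* Let $y,y'$ be solutions with the same noise and initial value, and put $\Delta=y-y'$. By Itô's formula, the drift of $\log(1+|\Delta|^2/\delta^2)$ is at most

$$1+\frac{Q(y,y')^2}{\delta^2+|\Delta|^2}\le1+\min\{\mathfrak m(y)^2,\,C/\delta\}.$$

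Here we used $Q^2\le C|\Delta|$. For small $\delta$ and $t\le1$, Lemma 4.1 gives

$$
\mathbb E\min\{\mathfrak m(y_t)^2,C/\delta\}\le K^2+\int_K^{\sqrt{C/\delta}}2\lambda\,\frac{C}{\lambda^2\sqrt t}\,d\lambda\le\frac{C\log(1/\delta)}{\sqrt t}.
$$

Stopping when $|\Delta|$ reaches $a>0$, we obtain for $T\le1$

$$\mathbb P\Big(\sup_{t\le T}|\Delta_t|\ge a\Big)\log(1+a^2/\delta^2)\le C\sqrt T\log(1/\delta).$$

Letting $\delta\to0$ and then $a\to0$ yields

$$
\mathbb P(\Delta\not\equiv0\text{ on }[0,T])\le C\sqrt T, \tag{5}
$$

with $C$ independent of the initial law.

Now let $\tau=\inf\{t:\Delta_t\ne0\}$ and fix $t_*<\infty$. Apply (5) to the two solutions restarted at $\tau\wedge t_*$, where they agree. On $\{\tau<t_*\}$ the restarted solutions differ somewhere in every interval $[0,T]$. Thus $\mathbb P(\tau<t_*)\le C\sqrt T$ for every $T\in(0,1]$, and $\tau=\infty$ almost surely. ∎

The layers come from the next lemma. It is a definable counterpart of the coverings by Lipschitz stripes of Alberti, Csörnyei and Preiss [19].

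**Lemma 4.3.** *Let $v\in\mathbb R^N$ be a unit vector, let $0<\eta\le1$, and let $(X_\lambda)$ be a definable family of compact sets. Suppose that every definable $C^1$ curve $q:I\to X_\lambda$ with $|\dot q-v|\le\eta$ satisfies $|I|\le\epsilon_\lambda$, where $\epsilon_\lambda>0$.*

*Then there is $K$, independent of $\lambda$, such that $X_\lambda$ is covered by at most $K$ sets $\{|Z|\le K\epsilon_\lambda\}$, where $Z$ is $K$-Lipschitz and $Z(y+sv)=Z(y)+s$.*

*Proof.* We use induction on $\max_\lambda\dim X_\lambda$, starting from the family of empty sets. Put $\theta=\eta/(4M)$.

By (D3) and compactness of the set of orthogonal projections, $(X_\lambda)$ is a finite union of definable families $(Y_\lambda)$ of $C^1$ submanifolds with the following property. There is a fixed orthogonal projection $P$ such that the projection onto every tangent space of $Y_\lambda$ is at distance less than $\theta$ from $P$. In particular, $|(I-P)w|\le\theta|w|$ for every tangent vector $w$. It suffices to cover one such family.

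*Case 1: $|v-Pv|\ge\eta/2$.* Apply (D3) to $(Y_\lambda)$. If $a,a'$ lie in one quasiconvex piece, integration along an arc gives

$$|(I-P)(a-a')|\le\theta M|a-a'|.$$

Write $a-a'=w+sv$ with $w\perp v$. Then $|s|\eta/2\le|w|+\frac\eta4(|w|+|s|)$, so $|s|\le5|w|/\eta$. The piece is therefore the graph of a $(5/\eta)$-Lipschitz function on a subset of $v^\perp$. Extend it to a function $\phi$ on $v^\perp$ with the same constant, and take $Z(w+sv)=s-\phi(w)$.

*Case 2: $|v-Pv|<\eta/2$.* The restriction of $P$ to $Y_\lambda$ is a local diffeomorphism into the range of $P$. Given $a\in Y_\lambda$, let $q:[0,s_1)\to Y_\lambda$ be the maximal lift of $s\mapsto Pa+sPv$ starting at $a$. Then

$$|\dot q|\le(1-\theta)^{-1}\le2,\qquad|\dot q-v|\le2\theta+\eta/2\le\eta.$$

The graph of $q$ is a connected component of the definable set $\{(s,y):s\ge0,\ y\in Y_\lambda,\ Py=Pa+sPv\}$. Hence $q$ is definable and $s_1\le\epsilon_\lambda$. By maximality, $q(s_1-)\in\overline{Y_\lambda}\setminus Y_\lambda$.

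Thus $Y_\lambda$ lies within distance $2\epsilon_\lambda$ of the closure of $\overline{Y_\lambda}\setminus Y_\lambda$. These closures form a definable family of compact subsets of $X_\lambda$ of smaller dimension. Apply the induction hypothesis to them and enlarge $K$. ∎

We now return to the SDAE.

**Lemma 4.4.** *Suppose that at $k_*$ the map $g$ is tame and of order at most 2, and the rank condition holds. Then Lemma 2.1 applies near $k_*$. Moreover, near $y_*=\Theta(k_*)$, the coefficients $b,\Sigma$ agree with bounded $\frac12$-Hölder coefficients $\tilde b,\tilde\Sigma$ on $\mathbb R^N$ for which pathwise uniqueness holds.*

*Proof. Step 1: reduction to definable $g$.* The map $(x,u)\mapsto(x,w)=(x,\chi(x,u))$ is bi-Lipschitz from a neighbourhood of $k_*$ onto an open set. This change of variable preserves the Lipschitz property of the data, the bound on the order, null sets and equation (2). It preserves the rank condition because, almost everywhere,

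$$D_ug=D_wG\,D_u\chi,\qquad\Lambda=(D_xG\,\sigma+\Gamma)+D_wG\,D_x\chi\,\sigma.$$

We may therefore assume that $g$ is definable. Take for $O_*$ a product of balls on which the data are Lipschitz and the hypotheses hold with fixed constants. For $u=\psi(y)$ and $u'=\psi(y')$,

$$c|u-u'|^2\le|g(x,u)-g(x,u')|\le|z-z'|+C|x-x'|.$$

So $\psi$ is definable and $\frac12$-Hölder.

*Step 2: large gradients have a component along the noise.* By (D1) there is a dense open definable set $R\subset\Theta(O_*)$ such that $\psi$ is $C^1$ on $R$ and $g$ is $C^1$ on $\Theta^{-1}(R)$. By continuity, the rank inequality holds everywhere on the latter set.

Differentiating $g(x,\psi(x,z))=-z$ gives $D_z\psi\,D_ug=-I$ and $D_x\psi=D_z\psi\,D_xg$. For $\zeta=D_z\psi_i$ we thus have

$$|\zeta D_ug|=1,\qquad|D\psi_i|\le C|\zeta|,\qquad D\psi_i\,\Sigma=\zeta\Lambda.$$

The rank condition now gives $1+|D\psi_i\,\Sigma|\ge4c_1|D\psi_i|$ on $R$, for some $c_1>0$.

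Put $\Sigma_*=\Sigma(y_*)$. Choose an open ball $B$ about $y_*$, with closure in $\Theta(O_*)$, on which $|\Sigma-\Sigma_*|\le c_1$. At a point of $R\cap B$ where $|D\psi_i|>\lambda_0:=\max(1,1/c_1)$, we get $|D\psi_i\,\Sigma_*|>2c_1|D\psi_i|$.

Consequently there is a fixed $\eta\in(0,1]$ such that, for every $\lambda\ge\lambda_0$, the set $\{y\in R\cap B:|D\psi_i|>\lambda\}$ is the union of the open sets

$$E_\lambda=\{y\in R\cap B:\ |D\psi_i|>\lambda,\ \ D\psi_i\,v>2\eta|D\psi_i|\}.$$

Here $v=\Sigma_*e/|\Sigma_*e|$, and $e$ runs over the signed coordinate vectors of $\mathbb R^d$ with $\Sigma_*e\ne0$. For fixed $i$ and $e$, the closures $X_\lambda=\overline{E_\lambda}$ form a definable family.

*Step 3: curves in $X_\lambda$ are short.* The argument follows the proof of the projection formula in [20]. Stratify the graph of $\psi_i$ over $\overline B$ as in (D2). Let $q:I\to X_\lambda$ be a definable $C^1$ curve with $|\dot q-v|\le\eta$. For all but finitely many $s$, the curve $(q,\psi_i\circ q)$ is $C^1$ near $s$ and stays there in one stratum. Fix such an $s$.

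Since $E_\lambda$ is open, there are $y_l\in E_\lambda$ converging to $q(s)$ such that the points $(y_l,\psi_i(y_l))$ lie in a single stratum of dimension $N$. Along a subsequence,

$$\frac{D\psi_i(y_l)}{|D\psi_i(y_l)|}\to\nu,\qquad\frac1{|D\psi_i(y_l)|}\to\mu\in[0,1/\lambda].$$

The tangent spaces at these points converge to $\{(w,r):\nu w=\mu r\}$. Whitney's condition gives

$$\mu\,(\psi_i\circ q)'(s)=\nu\,\dot q(s)\ge2\eta-\eta.$$

Hence $(\psi_i\circ q)'(s)\ge\eta\lambda$. For every compact interval $J\subset I$, the Hölder bound now yields $\eta\lambda|J|\le C|J|^{1/2}$. Thus Lemma 4.3 applies with $\epsilon_\lambda=C\lambda^{-2}$.

*Step 4: extension of the coefficients.* Rescale the functions from Lemma 4.3 so that $Z(y+s\Sigma_*e)=Z(y)+s$. Their Lipschitz constants have a bound $K_1$ independent of $\lambda$, $i$ and $e$.

Take a Lipschitz function $0\le\phi\le1$, equal to 1 near $y_*$, with compact support in $B$ on which $|\Sigma-\Sigma_*|\le1/(2K_1)$. Set

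$$\tilde b=\phi b,\qquad\tilde\Sigma=\Sigma_*+\phi(\Sigma-\Sigma_*).$$

These coefficients are bounded and $\frac12$-Hölder, and each $2Z$ is $2K_1$-transversal for $\tilde\Sigma$. They satisfy

$$Q(y,y')\le C|y-y'|+C|\psi(y)-\psi(y')|$$

if $y,y'\in B$, and $Q(y,y')\le C|y-y'|$ otherwise.

Suppose $y\in B$ has distance at least $\lambda^{-2}$ from $X_\lambda$ for every $i$ and $e$. Then $|D\psi_i|\le\lambda$ on the part of $R$ in the convex set $\{y'\in B:|y'-y|<\lambda^{-2}\}$. By (D1), almost every line in a given direction meets $B\setminus R$ in a finite set. Since $\psi_i$ is continuous, it is $\lambda$-Lipschitz on that convex set.

For the remaining $y'\in B$, we have $|\psi(y)-\psi(y')|\le C|y-y'|^{1/2}\le C\lambda|y-y'|$. Therefore $\{\mathfrak m>C\lambda\}$ lies within $\lambda^{-2}$ of the sets $X_\lambda$. It is thus covered by a bounded number of sets $\{|2Z|\le C\lambda^{-2}\}$, and Lemma 4.2 applies. ∎

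It remains to join the local solutions. This gives the main result.

**Proposition 4.1.** *Let $f,\sigma,\Gamma$ and $g:O\to\mathbb R^m$ be locally Lipschitz, with $g(k_0)=0$. Suppose that at every point of $O$:*

1. *$g$ has order at most 2;*
2. *$g$ is tame;*
3. *the rank condition holds.*

*Then the SDAE (1) has a unique maximal solution.*

*Proof.* For each $k_*\in O$, take the extended SDE of Lemma 4.4. Its coefficients are bounded and continuous, so it has weak solutions by Skorokhod's theorem. By the Yamada–Watanabe theorem [21, Chapter 21], it has a unique adapted solution from any finite stopping time $T$ and any $\mathcal F_T$-measurable starting point.

Choose $r>0$ such that the extended and original coefficients agree on the closed ball of radius $2r$ about $y_*$. Let $O'\subset O''\subset O_*$ be the preimages of the open balls of radii $r$ and $2r$.

*Uniqueness.* Let $k,k'$ be local solutions up to $\tau,\tau'$. Put $T=\tau\wedge\tau'\wedge\inf\{t:k_t\ne k'_t\}$. On the event $\{T<\tau\wedge\tau',\ k_T\in O'\}$, both processes stay in $O''$ up to a stopping time greater than $T$. Until then, $\Theta(k)$ and $\Theta(k')$ solve the extended SDE, and they can be continued as solutions of it. They therefore coincide, so the event is null. Countably many sets $O'$ cover $O$, and hence $k=k'$ on $[0,\tau\wedge\tau']$.

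*Existence.* Let $D\ni k_0$ be open with compact closure in $O$, and cover $\overline D$ by finitely many sets $O'$. Choose the first of these that contains the current point. Follow its extended SDE until $k$ leaves $O''\cap D$, and repeat unless $k$ has left $D$.

In each step that ends inside $D$, the process $\Theta(k)$ moves by at least the smallest of the radii $r$. Its drift and diffusion coefficients are bounded, so infinitely many steps cannot occur in finite time. This gives a solution up to the exit time from $D$. Exhaust $O$ by such sets $D$. The resulting solutions are consistent by uniqueness and define a maximal solution.

The path of any local solution is compact in $O$. It therefore ends before $\tau_\infty$ and is a restriction of the maximal solution. ∎

**Remark.** By Lemma 3.1, Proposition 4.1 contains [1, Proposition 4.1], and it removes the bound on the time interval there. It also covers every $C^1$ constraint with $D_ug$ invertible. In those cases $\psi$ is locally Lipschitz and classical SDE theory would suffice. The new content is that the solution may start at, and pass through, points where $\psi$ is not Lipschitz.

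The reduction in [1, Lemma 3.1] carries the result to some equations of higher index.

**Corollary 4.1.** *Let $g=g(x)$ be a $C^2$ map into $\mathbb R^p$ with $g(x_0)=0$. Let $h$ list those entries of $Dg\,f+\frac12\operatorname{Tr}(\sigma^TD^2g\,\sigma)$ and $Dg\,\sigma+\Gamma$ that do not vanish identically. Suppose that $h$ has $m$ components and that the SDAE with the noiseless constraint $h=0$ satisfies the hypotheses of Proposition 4.1. Then (1) has a unique maximal solution.*

*Proof.* By Itô's formula, the constraint in (1) holds on $[0,\tau]$ exactly when $h(k_t)=0$ for almost every $t\le\tau$. By continuity, this is equivalent to $h(k_t)=0$ for all $t\le\tau$. ∎

### 4.2 Necessary condition

We now show that noise need not produce a solution when the order exceeds 2. Let $\gamma$ be continuous and strictly increasing near 0, with $\gamma(0)=0$, and write $\psi=\gamma^{-1}$. Let $d\ge3$ and $B=(W^1,W^2)$. For $x\in\mathbb R^2$ and $u\in\mathbb R$, consider

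$$
dx=(1+u)\,dB_t,\qquad\gamma(u_t)=W^3_t+\int_0^tx_s\cdot dB_s,\qquad x_0=0,\quad u_0=0. \tag{6}
$$

The rank condition holds, and the SDE for $(x,\gamma(u))$ is nondegenerate near the origin. A change of size $h$ in $\gamma(u)$, starting from the value $a$, changes $u$ by at least

$$D_h(a)=\min\{\psi(a+h)-\psi(a),\ \psi(a)-\psi(a-h)\}.$$

**Proposition 4.2.** *Suppose there is $\kappa\in(0,1)$ such that*

$$
\int_{|a|\le h^\kappa}D_h(a)^2\,da\ge h^{2-\kappa}\qquad\text{for all small }h>0. \tag{7}
$$

*Then (6) has no local solution.*

The proof compares a solution with a copy driven by slightly altered noise, an idea related to [11] and [23]. The difference of the two states is a time-changed planar Brownian motion, as in the degenerate examples of Watanabe and Yamada [7]. We show that it crosses all small scales while very little local time elapses.

*Proof.* Work on Wiener space, and suppose that $(x,u)$ is a solution on $[0,\tau]$. Decrease $\tau$ so that $\tau\le1$, $|x|\le1$ and $|u|\le\frac12$. Let $L$ be the local time at 0 of the martingale $z=\gamma(u)$, so that $d|z|=\operatorname{sgn}(z)\,dz+dL$. We will prove that $\mathbb EL_\tau=0$. This is impossible, because $\mathbb EL_\tau=\mathbb E|z_\tau|$ and $\mathbb Ez_\tau^2\ge\mathbb E\tau>0$. Standard facts on local times and planar Brownian motion are taken from [22].

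*Step 1: a nearby solution.* Let $T_\delta$ replace $B$ by $B-2B_{\cdot\wedge\delta}$ and leave the other coordinates of $W$ unchanged. It preserves Wiener measure and the filtration. Hence $(x',u',z',\tau')=(x,u,z,\tau)\circ T_\delta$ solves (6) driven by $T_\delta W$.

As $\delta\to0$, we have $T_\delta W\to W$ uniformly. Lusin's theorem and preservation of the measure imply that $F\circ T_\delta\to F$ in probability, for every random variable $F$ with values in a separable metric space. In particular,

$$
\tau'\to\tau\quad\text{and}\quad\sup_t|x'_{t\wedge\tau'}-x_{t\wedge\tau}|\to0\qquad\text{in probability.} \tag{8}
$$

Up to $\tau\wedge\tau'$, the difference $\xi=x'-x$ satisfies $d\xi=H\,dB$. Here $H=-(2+u+u')$ for $t\le\delta$, and $H=u'-u$ for $t>\delta$. Extend $\xi$ beyond $\tau\wedge\tau'$ by taking $H=1$.

Then $\xi$ is a time-changed planar Brownian motion. Its clock tends to infinity, and is positive for $t>0$ because $|H|\ge1$ on $[0,\delta]$. Thus $\xi_t\ne0$ for all $t>0$.

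Fix a small $h_*>0$ and put $\rho=\tau\wedge\tau'\wedge\inf\{t:|\xi_t|\ge h_*\}$. Define

$$S_0=\delta,\qquad h_l=|\xi_{S_l}|,\qquad S_{l+1}=\inf\{t>S_l:|\xi_t|\notin(h_l/2,\,2h_l)\}.$$

These times are finite and tend to infinity. Since $\log|\xi|$ evolves as a local martingale after $\delta$, the ratio $h_{l+1}/h_l$ equals $2$ or $\frac12$, each with conditional probability $\frac12$.

We next estimate the local time gained in one crossing. Work on $\{S_l<\rho\}$. Write $S=S_l$, $S'=S_{l+1}\wedge\rho$ and $h=h_l$, and let $\mathbb E_S$ denote expectation given $\mathcal F_S$. Put $w=(z'-z)/h$ and $\epsilon=h^{\kappa/3}$. On $[S,S']$,

$$dz=x\cdot dB+dW^3,\qquad dw=h^{-1}\xi\cdot dB.$$

The covariance matrix of $(z,w)$ has trace at most 6 and determinant at least $\frac14$. Its eigenvalues therefore lie in $[\frac1{24},6]$. All stochastic integrands below have $\mathcal F_S$-measurable bounds, and $S'-S\le1$. The constants do not depend on $\delta$, $l$ or $h_*$.

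*Step 2: local time while $|w|\le\epsilon$.* Put $Y=(|z|+\epsilon,\,w)$ and $\alpha_0=1/144$. The Hessian of $|Y|^{1-\alpha_0}$ is a positive multiple of a symmetric matrix with eigenvalues $1$ and $-\alpha_0$. Since $\frac1{24}-6\alpha_0=0$, the second-order term in Itô's formula is nonnegative.

The local time term is $(1-\alpha_0)\epsilon|Y|^{-1-\alpha_0}\,dL$. It is nonnegative, and at least $c\epsilon^{-\alpha_0}dL$ when $|w|\le\epsilon$. Moreover,

$$\mathbb E_S\big(|Y_{S'}|^{1-\alpha_0}-|Y_S|^{1-\alpha_0}\big)\le\mathbb E_S|Y_{S'}-Y_S|^{1-\alpha_0}\le C.$$

Hence

$$
\mathbb E_S\int_S^{S'}\mathbf 1_{\{|w|\le\epsilon\}}\,dL\le C\epsilon^{\alpha_0}. \tag{9}
$$

*Step 3: local time while $|w|>\epsilon$.* Let $h_1'=\epsilon h/2$ and $r=(h_1')^\kappa$. Let $\pi$ be the probability density on $[-r,r]$ proportional to $D_{h_1'}^2$, and put

$$\Phi(z)=\int(|z-a|-|z|)\,\pi(a)\,da.$$

Then $|\Phi|\le r$ and $|\Phi'|\le2\cdot\mathbf 1_{[-r,r]}$. Tanaka's formula and the occupation formula give

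$$d\Phi(z)=\Phi'(z)\,dz+\pi(z)\,d\langle z\rangle-dL,\qquad\mathbb E_S\int_S^{S'}\mathbf 1_{\{|z|\le r\}}\,dt\le Cr.$$

Take a smooth function $0\le\vartheta\le1$ that vanishes for $|w|\le\epsilon/2$ and equals 1 for $|w|\ge\epsilon$, with $|\vartheta'|\le C/\epsilon$ and $|\vartheta''|\le C/\epsilon^2$. Apply the product rule to $\Phi(z)\vartheta(w)$. The boundary terms, the term containing $\Phi\vartheta''$ and the term containing $\Phi'\vartheta'$ are each $O(r\epsilon^{-2})$ in conditional expectation. Since $d\langle z\rangle\le2\,dt$,

$$\mathbb E_S\int_S^{S'}\vartheta(w)\,dL\le2\,\mathbb E_S\int_S^{S'}\vartheta(w)\pi(z)\,dt+Cr\epsilon^{-2}.$$

Where $\vartheta(w)\ne0$ we have $|z'-z|\ge h_1'$. Monotonicity of $\psi$ and (7) therefore give

$$\vartheta(w)\pi(z)\le(h_1')^{\kappa-2}|u'-u|^2.$$

Also, $2\,\mathbb E_S\int_S^{S'}|u'-u|^2dt=\mathbb E_S|\xi_{S'}|^2-h^2\le3h^2$. Thus

$$
\mathbb E_S\int_S^{S'}\vartheta(w)\,dL\le Ch^\kappa\epsilon^{-2}=Ch^{\kappa/3}. \tag{10}
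$$

*Step 4: summation over the crossings.* Put $\theta=\alpha_0\kappa/3$. By (9) and (10), $\mathbb E_S(L_{S'}-L_S)\le Ch^\theta$.

Let $\nu=\min\{l:S_l\ge\rho\}$ and $q=(2^\theta+2^{-\theta})/2>1$. We have $\mathbb E(h_{l+1}^\theta\mid\mathcal F_{S_l})=qh_l^\theta$, and $h_l<h_*$ for $l<\nu$. For every $J$, it follows that

$$(q-1)\,\mathbb E\sum_{l<\nu\wedge J}h_l^\theta=\mathbb E\big(h_{\nu\wedge J}^\theta-h_0^\theta\big)\le(2h_*)^\theta.$$

Consequently $\mathbb E(L_\rho-L_{\rho\wedge\delta})\le Ch_*^\theta$.

By (8), $\rho\to\tau$ in probability as $\delta\to0$. The process $L$ is continuous and does not depend on $\delta$, so Fatou's lemma gives $\mathbb EL_\tau\le Ch_*^\theta$. Letting $h_*\to0$ gives the contradiction. ∎

For scalar semialgebraic constraints, the two propositions leave no gap.

**Corollary 4.2.** *Let $m=1$ and $g(x,u)=\gamma(u)$, where $\gamma$ is Lipschitz and semialgebraic near $u_0=0$, with $\gamma(0)=0$. The following are equivalent.*

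- *(a) For all $n,d,x_0$ and all locally Lipschitz $f,\sigma,\Gamma$ with $\Gamma(x_0,0)\ne0$, equation (1) has a local solution.*
- *(b) For all such data, equation (1) has a unique maximal solution in a sufficiently small neighbourhood of $(x_0,0)$.*
- *(c) $\gamma$ has order at most 2 at 0.*

*Proof.* Proposition 4.1 shows that (c) implies (b), and (b) clearly implies (a). Assume (a).

On each side of 0, the function $\gamma$ is locally either zero or strictly monotone. It must change sign, since otherwise $\gamma(u_t)=W^1_t$ would have no continuous solution starting at 0. After changing the signs of $\gamma$ and $\Gamma$, we may assume that $\gamma$ is strictly increasing. Puiseux expansion gives

$$\gamma'(u)\sim c_\pm|u|^{\beta_\pm-1}\quad(u\to0\pm),\qquad c_\pm>0,\quad\beta_\pm\ge1.$$

Suppose $\beta_+>2$. Then $D_h(a)\ge ch^{1/\beta_+}$ for $a\in[h,2h]$, so the integral in (7) is at least $ch^{1+2/\beta_+}$. Thus (7) holds for $0<\kappa<1-2/\beta_+$, and Proposition 4.2 contradicts (a). The same argument applies to $\beta_-$.

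Hence $\beta_\pm\le2$ and $\gamma'(u)\ge c|u|$ for small $u\ne0$. Integration gives $|\gamma(u)-\gamma(v)|\ge c|u-v|^2/4$. ∎

## 5 Examples

***Example 1: networks with quadratic resistance.*** Let $u$ be the vector of loop flows in a network. The edge flows are $q=Au+Ex$, where $A$ is injective. With losses $\varphi_j(q)=r_jq_j|q_j|$, $r_j>0$, and driving heads $Fx$, the loop equations have the form

$$g(x,u)=A^T\varphi(Au+Ex)-Fx.$$

This map is $C^1$ and semialgebraic. Since $(a|a|-a'|a'|)(a-a')\ge\frac12|a-a'|^3$,

$$\langle g(x,u)-g(x,v),\,u-v\rangle\ge c|u-v|^3.$$

So $g$ has order at most 2.

We have $D_ug=A^TJA$, where $J=\operatorname{diag}(2r_j|q_j|)$. This matrix is singular whenever all the edges of some loop carry no flow. If $\zeta D_ug=0$, then $\zeta A^TJ=0$, and hence $\zeta\Lambda=\zeta(\Gamma-F\sigma)$.

Proposition 4.1 therefore gives a unique maximal solution from every consistent initial value, for all locally Lipschitz $f,\sigma,\Gamma$ such that $\Gamma-F\sigma$ has rank $m$ everywhere. The case $\Gamma=0$ is allowed.

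***Example 2: the exponent 2 cannot be increased.*** In (6), take $\gamma(u)=\operatorname{sgn}(u)|u|^\beta$ with $\beta>2$ rational. The constraint is tame and has order at most $\beta$, and the rank condition holds. Condition (7) was checked in the proof of Corollary 4.2, so there is no local solution. In particular, the polynomial system

$$dx_1=(1+u)\,dW^1,\qquad dx_2=(1+u)\,dW^2,\qquad u_t^3=W_t^3+\int_0^t(x_1\,dW^1+x_2\,dW^2),$$

in which the superscripts on $W$ denote coordinates, has no local solution from the origin. With $u|u|$ in place of $u^3$, it has a unique maximal solution.

***Example 3: the rank condition cannot be omitted.*** For rational $\beta\in(1,2]$, consider

$$dx=u\,dt,\qquad\operatorname{sgn}(u)|u|^\beta-x=0.$$

The constraint is tame and of order at most $\beta$. With $a=1-1/\beta$, both $x_t=0$ and $x_t=(at)^{1/a}$ give solutions from the origin.

***Example 4: tameness cannot be omitted.*** Fix $\beta\in(1,2]$, and put $\alpha=1/\beta$ and $q=2^{-\beta}$. Let $\mu$ be the natural measure on the symmetric Cantor set in $[0,1]$ with contraction ratio $q$. The function $\psi(a)=a+\mu((-\infty,a])$ is locally $\alpha$-Hölder. Its inverse $\gamma$ is Lipschitz and has order at most $\beta$.

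Choose $j$ with $q^j\le h<q^{j-1}$. On the central gap of each interval of generation $j$, we have $D_h\ge2^{-j-1}\ge ch^\alpha$. Each gap has length at least $ch$, and $[0,h^\kappa]$ contains at least $ch^{(\kappa-1)\alpha}$ of them.

The integral in (7) is thus at least $ch^{1+\alpha+\kappa\alpha}$. So (7) holds for $0<\kappa<(1-\alpha)/(1+\alpha)$, and (6) has no local solution.

## 6 Concluding remarks

The contraction condition of Suthar and Raha has been replaced by three weaker conditions, which allow the algebraic Jacobian to lose rank. For tame constraints under the rank condition, order 2 is the exact threshold up to which existence and uniqueness can be guaranteed. The threshold case includes the quadratic resistance law.

The conditions are not necessary for each individual equation. For example, $u^3=W^1_t$ is solvable. A full characterization of the constraints that are solvable under all admissible coefficients is obtained here only in the scalar semialgebraic setting of Corollary 4.2. Equations of higher index are covered only when they reduce as in Corollary 4.1.
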